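# Asymptotic equivalence of additive quantile models and Gaussian mean regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backfitting estimators for additive quantile models have been analyzed by comparing them with least squares estimators in an artificial mean regression model. We prove that the correspondence holds between the models themselves, and hence for all statistical procedures. A sample from an additive quantile model with unknown, asymmetric and heteroscedastic errors can be transformed into one that is close in total variation to a Gaussian additive regression sample, with the same regression function and known variance. There is also a reverse transformation to a least favorable quantile model. Consequently, minimax risks for all bounded losses agree, up to a factor $1+o(1)$ in the noise level. The equivalence holds for components with Hölder exponent above $1/2$ and fails below $1/2$. For exponents above $0.641$, neither the design density nor the error distribution needs to be continuous in the covariates.

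## 1. Introduction

Additive models describe a regression function of many variables by univariate components, which can be estimated at univariate rates [Stone (1985)]. For the conditional mean, the theory is detailed. It covers ordinary backfitting [Buja, Hastie and Tibshirani (1989)], smooth backfitting [Mammen, Linton and Nielsen (1999)] and exact minimax constants [Horowitz, Klemelä and Mammen (2006)]. Recently, Jirak, Meister and Rohde (2026) established asymptotic equivalence, in the sense of Le Cam, of additive mean regression and a white noise model.

For additive conditional quantiles, results have been obtained one estimator at a time. Horowitz and Lee (2005) treated a two-stage estimator. Lee, Mammen and Park (2010) treated ordinary and smooth backfitting by comparing them with least squares backfitting in an artificial additive mean regression model. The responses of that model involve the unobserved errors and their unknown conditional density. Their comparison raises a general question: is the additive quantile model statistically the same as an additive mean regression model?

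Existing equivalence theory does not answer this question. Grama and Nussbaum (2002) require a known error distribution, and Carter (2007) treats Gaussian errors with unknown variance. The closest result is due to Cai and Zhou (2009). They show that binned medians are asymptotically equivalent to Gaussian observations, for one equispaced covariate, i.i.d. symmetric errors and Hölder exponent above $3/4$. In an additive model, binning would bring back the curse of dimensionality. Moreover, a quantile restriction leaves the conditional error distribution, a function of $d+1$ variables, unspecified. A reduction to Gaussian regression has to remove this nuisance parameter without estimating it.

We answer the question affirmatively and find the smoothness threshold. The transformation rests on a linear estimating equation, in which the error density is smoothed with a different bandwidth at each resolution level. The equation is solved by a randomized Robbins–Monro recursion that keeps track of its own covariance. Rare corrective jumps cancel the non-Gaussian part of each step, and the missing covariance is added at the end.

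Several ingredients have precedents. Localization by sample splitting is used as in Nussbaum (1996). Completing the conditional variance of a martingale is classical [see Bolthausen (1982)], and a related compensation for gradient noise appears in Ahn, Korattikara and Welling (2012). Lou, Bresler and Pananjady (2024) construct reductions by truncating signed kernels. Grama and Neumann (2006) use Skorokhod embedding in equivalence theory. Our lower bound uses the moment matching method of Lepski, Nemirovski and Spokoiny (1999).

Section 2 introduces the two models and states the results. Section 3 describes the transformation. Section 4 contains the proofs.

## 2. Main results

We observe i.i.d. pairs $(X^i,Y^i)$ with

$$
Y^i=m(X^i)+\varepsilon^i,\qquad m(x)=m_0+m_1(x_1)+\cdots+m_d(x_d),\qquad 1\le i\le n. \tag{2.1}
$$

The conditional $\alpha$-quantile of $\varepsilon^i$ given $X^i$ is zero. The level $\alpha\in(0,1)$ and the dimension $d\ge1$ are fixed. We write $f(e|x)$ for the conditional error density and $\tau_\alpha(u)=u\{\alpha-I(u<0)\}$ for the check function.

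The artificial responses of Lee, Mammen and Park (2010) are

$$
m(X^i)+\{\alpha-I(\varepsilon^i\le0)\}/f(0|X^i).
$$

Their conditional variance is $\alpha(1-\alpha)/f(0|X^i)^2$. Let $f_0(x)$ be a given lower bound for $f(0|x)$, and put

$$
\sigma^2(x)=\alpha(1-\alpha)/f_0(x)^2.
$$

We compare (2.1) with the model $\mathcal G(N,\nu)$, in which one observes $(\tilde X^i,Z^i)$ with

$$
Z^i=m(\tilde X^i)+\nu^{1/2}\sigma(\tilde X^i)\,\xi^i,\qquad 1\le i\le N. \tag{2.2}
$$

Here the $\tilde X^i$ are distributed as $X^1$, the $\xi^i$ are standard normal, and all these variables are independent. The effective sample size of this model is $N/\nu$.

Our assumptions involve two constants $C_0,C_1\ge1$ and an exponent $0<\beta\le1$.

**(A1)** The covariate vector has a density $f_X$ on $[0,1]^d$. The functions $f_X$ and $f_0$ take values in $[1/C_0,C_0]$.

**(A2)** The function $m$ belongs to the class $\mathcal M_\beta$ defined by $|m_0|\le C_0$, $\int_0^1m_j=0$ and $|m_j(u)-m_j(v)|\le C_0|u-v|^\beta$.

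**(A3)** We have $P(\varepsilon\le0|X=x)=\alpha$. On $|e|\le1/C_1$ the conditional law has a density with

$$
f_0(x)\le f(0|x)\le C_1,\qquad |f(e|x)-f(0|x)|\le C_1|e|.
$$

**(A4)** One of the following holds:

- (i) $\beta>\beta_*=(1+\sqrt{17})/8=0.6403\ldots$
- (ii) The functions $f_X$ and $f_0$ are Hölder continuous with exponent $1/3$ and constant $C_0$. So are the functions $f(e|\cdot)$, $|e|\le1/C_1$, with constant $C_1$.

Assumption (A3) is the condition on the errors used by Lee, Mammen and Park (2010). It requires no moments and no symmetry. Lipschitz or smoother components satisfy (A4)(i), and then the error law may depend on $x$ in an arbitrary measurable way. The exponent in (A4)(ii) does not depend on $d$.

Below, $C$ and $c$ denote positive constants that depend only on $\alpha,\beta,d,C_0,C_1$. Thus all bounds are uniform over the regression function, the design density and the error law.

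**Theorem 2.1.** *Assume (A1)–(A4) with $\beta>1/2$. Let $N\ge n/\log n$, and let $\tilde X^1,\ldots,\tilde X^N$ be drawn from $f_X$ independently of the sample (2.1). The randomized procedure of Section 3 computes $Z^1,\ldots,Z^N$ such that the law of $(\tilde X^i,Z^i)_{i\le N}$ is within total variation distance $Cn^{-c}$ of its law in*

$$
\mathcal G\bigl(N,(1+\eta_n)N/n\bigr).
$$

*Here $\eta_n=O(1/\log n)$ is known and nonrandom. The procedure does not depend on $m$, $f_X$ or the error law.*

If $f_X$ is known, one can simulate $N=n$ design points. If it is unknown, one sets aside $N=\lceil n/\log n\rceil$ of the observed covariate vectors. In both cases the effective sample size is $n(1-o(1))$.

Any estimator, test or confidence band for Gaussian additive regression can now be applied to the $Z^i$. Its error distribution, level, power or coverage is the one it has in the Gaussian model, up to $Cn^{-c}$. A single transformation serves all smoothness classes contained in $\mathcal M_\beta$, so adaptivity carries over as well.

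When the error density is regular in $x$, one can attain the variance of the artificial responses without knowing it.

**Corollary 2.2.** *Assume (A1)–(A3) and (A4)(ii), with $\beta>1/2$ and $f_0\equiv1/C_0$. There is an estimator $\hat f$ that satisfies $0\le f(0|x)-\hat f(x)\le Cn^{-c}$ for all $x$, with probability at least $1-C/n$. On this event and conditionally on $\hat f$, the conclusion of Theorem 2.1 holds with $\sigma^2=\alpha(1-\alpha)/\hat f^{\,2}$.*

The next theorem goes in the opposite direction.

**Theorem 2.3.** *Assume (A1) and (A2) with $\beta>1/2$, and let $C_1$ be large enough in terms of $\alpha$ and $C_0$. There are error laws satisfying (A3), and numbers $\eta_n'=O(1/\log n)$, with the following property. A randomized procedure that does not depend on $m$ or $f_X$ transforms a sample from $\mathcal G(n,1-\eta_n')$ into one whose law is within total variation distance $Cn^{-c}$ of the law of (2.1) with these errors. The error laws satisfy (A4)(ii) whenever $f_X$ and $f_0$ do.*

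To combine the theorems, take any subset of $\mathcal M_\beta$, any action space, and any loss with values in $[0,1]$ that depends on $m$ and the action. All three may depend on $n$. Let $\mathcal R_n^Q$ be the minimax risk in (2.1), where the maximum also runs over all error laws allowed by (A3) and (A4). Let $\mathcal R_n^G(\nu)$ be the minimax risk in $\mathcal G(n,\nu)$. Composing randomized decision rules with the two transformations gives the following.

**Corollary 2.4.** *Assume (A1)–(A4) with $\beta>1/2$, $f_X$ known and $C_1$ large enough. For every such decision problem,*

$$
\mathcal R_n^G(1-\eta_n')-Cn^{-c}\ \le\ \mathcal R_n^Q\ \le\ \mathcal R_n^G(1+\eta_n)+Cn^{-c}.
$$

The smoothness threshold $1/2$ cannot be lowered.

**Theorem 2.5.** *Let $\beta<1/2$ and $f_X\equiv f_0\equiv1$, and let $C_1$ be large enough. For some $c>0$,*

$$
\liminf_{n\to\infty}\ \inf_{\hat m_0}\ \sup P\bigl(|\hat m_0-m_0|\ge n^{-1/2+c}\bigr)\ge1/2.
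$$

*The infimum runs over all randomized estimators in (2.1). The supremum runs over $m\in\mathcal M_\beta$ and the error laws satisfying (A3) and (A4)(ii).*

With the uniform design, the average of the $Z^i$ in $\mathcal G(n,\nu)$ estimates $m_0$ at rate $\{(1+\nu)/n\}^{1/2}$. For $\beta<1/2$ there is therefore no transformation as in Theorem 2.1, even if the variance is inflated by a small power of $n$.

The results have some limits. The noise levels in the two directions differ by a factor $1+O(1/\log n)$. We thus prove equivalence up to a vanishing fraction of the sample, and we do not claim that this factor can be removed. The case $\beta=1/2$ is left open, as is the need for (A4)(ii) when $1/2<\beta\le\beta_*$. The tuning constants below are chosen for the proof and not for moderate sample sizes.

## 3. Implementation of the transformation

Put $\ell=\log n$, $n_1=\lceil n/\ell\rceil$ and $\delta=n^{-\beta/(2\beta+1)}$. Let $\Pi_l$ replace a function on $[0,1]^d$ by its Lebesgue averages over the dyadic cubes of side $2^{-l}$. Let $\mathcal H_l$ be the space of additive functions that are constant on these cubes. Choose integers $l_0<l_1$ with

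$$
2^{l_0}\asymp n^{1/(2\beta+1)},\qquad 2^{l_1}\asymp n^{(1/2+\kappa)/\beta}.
$$

Since $\beta>1/2$, we can fix $\kappa>0$ so small that, for large $n$,

$$
2^{l_1}\le n^{1-2\kappa},\qquad \delta\le n^{-1/4-2\kappa}. \tag{3.1}
$$

If $\beta>\beta_*$, we require in addition that

$$
\delta\,2^{l_1}n^{\kappa-1}\le n^{-1/2-\kappa}. \tag{3.2}
$$

This is possible because $\beta>\beta_*$ is equivalent to $1/(2\beta)-\beta/(2\beta+1)<1/2$.

**Step 1: a pilot estimator.** Using $n_1$ observations, let $\tilde m$ minimize $\sum_i\tau_\alpha(Y^i-g(X^i))$ over a smallest $\delta$-net contained in $\mathcal M_\beta$, for the supremum norm. Then make one backfitting update with $n_1$ new observations. That is, on each dyadic interval of length $2^{-l_0}$, let $\hat m_j$ be the sample $\alpha$-quantile of

$$
Y^i-\tilde m_0-\sum_{k\ne j}\tilde m_k(X_k^i)
$$

over the $i$ for which $X_j^i$ lies in the interval. Put $\hat m=\tilde m_0+\sum_j\hat m_j\in\mathcal H_{l_0}$.

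**Step 2: a linear estimating equation.** Identify functions with their vectors of values at the $\tilde X^i$, and equip $\mathbb R^N$ with the inner product

$$
\langle g,h\rangle=N^{-1}\sum_{i=1}^Ng(\tilde X^i)h(\tilde X^i)/\sigma^2(\tilde X^i). \tag{3.3}
$$

With high probability it is nondegenerate on $\mathcal H=\mathcal H_{l_1}$; otherwise the output is arbitrary. We use orthonormal coordinates on $\mathcal H$.

For $l_0\le l\le l_1$, define $K_l(x)\in\mathcal H$ by $\langle K_l(x),g\rangle=(\Pi_lg)(x)$ for $g\in\mathcal H$. Put

$$
b_l=\max(\delta,2^ln^{\kappa-1}),\qquad \omega(x)=f_0(x)/\{\alpha(1-\alpha)\}.
$$

For each remaining observation $(X,Y)$, let $e=Y-\hat m(X)$, $t_l=(2b_l)^{-1}I(|e|\le b_l)$ and $t_{l_1+1}=0$. Define

$$
a=\omega(X)\{\alpha-I(e\le0)\}K_{l_1}(X),\qquad
B=\omega(X)\sum_{l=l_0}^{l_1}(t_l-t_{l+1})K_l(X)K_l(X)^\top. \tag{3.4}
$$

Thus $B$ is a sum of $L=l_1-l_0+1$ terms $\pm y_ly_l^\top$, where $y_l=\{\omega(X)|t_l-t_{l+1}|\}^{1/2}K_l(X)$. We shall see that the solution $\theta$ of $(EB)\theta=Ea$ is very close to $m-\hat m$.

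**Step 3: a randomized recursion.** In this step only, $n$ denotes the number of remaining observations and $\ell$ its logarithm. Put $r=n^{-\kappa/3}$, $\lambda=r^{-1/10}$ and $\rho=\lambda^{-5/2}$. Let $\varphi_s$ be the $N(0,s)$ density.

We first define a random pair $(U,V)$ for each *type* $(\mu,\varsigma)\in\{(1,0),(0,1),(0,-1)\}$. Let $u_0=\mu/(1-\rho)$, $v_0=u_0^2+\varsigma/(1-\rho)$ and

$$
h(u)=\rho^{-1}\Bigl\{\varphi_{\lambda^2}(u)-\mu\varphi_{\lambda^2}'(u)-\tfrac\varsigma2\varphi_{\lambda^2}''(u)-(1-\rho)\varphi_{\lambda^2-v_0}(u-u_0)\Bigr\}. \tag{3.5}
$$

With probability $1-\rho$, set $(U,V)=(u_0,v_0)$. Otherwise set $V=\lambda^2$ and draw $U$ from the density proportional to $h$ on $|u|\le\lambda^{11/10}$. Lemma 4.1 shows that $h$ is positive there. Finally, shift $U$ by a constant so that $EU=\mu$.

Let $n_0=\lceil n/\ell^3\rceil$. The step sizes are $\gamma_k=\ell^2/n_0$ for $k\le n_0$ and $\gamma_k=1/k$ for $k>n_0$. Define

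$$
s_0=1,\qquad s_k^2=\{1-(1-r)\gamma_k\}^2s_{k-1}^2+\gamma_k^2.
$$

The recursion updates a vector $g_k$ and a symmetric matrix $S_k$, starting from $g_0=0$ and $S_0=0$. At step $k$, write $g,S,s,\gamma$ for $g_{k-1},S_{k-1},s_{k-1},\gamma_k$. From the $k$th observation compute $v=\gamma(a-Bg)$. List the $2L$ vectors $(\gamma/2)^{1/2}(sy_l\pm Sy_l/s)$ as $z_1,\ldots,z_{2L}$. Polarization gives known signs $\varsigma_j$ with

$$
-\gamma(BS+SB)=\sum_{j=1}^{2L}\varsigma_jz_jz_j^\top. \tag{3.6}
$$

With probability $1-1/\lambda$, take $w=v/(1-1/\lambda)$ and draw $(U,V)$ of type $(1,0)$. Otherwise choose $j$ uniformly, take $w=(2L\lambda)^{1/2}z_j$ and draw $(U,V)$ of type $(0,\varsigma_j)$. Update by

$$
g_k=g+Uw,\qquad S_k=S+Vww^\top. \tag{3.7}
$$

At the end, put $R=(1+5/\ell)/n$ and draw $G$ from $N(g_n,RI-S_n)$. If this covariance matrix is not positive semidefinite, put $G=0$.

**Step 4: the responses.** Draw independent variables $W^i\sim N(0,NR\sigma^2(\tilde X^i))$. Let $W^\perp$ be the part of this vector orthogonal to $\mathcal H$ with respect to (3.3). Return

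$$
Z=\hat m+G+W^\perp.
$$

In terms of the original sample size, $R=(1+\eta_n)/n$ with $\eta_n=O(1/\log n)$.

The recursion works for the following reason. Averaged over the auxiliary randomness, an update changes a Gaussian density by an amount that is, up to a negligible error, linear in $(a,B)$. Hence only $Ea$ and $EB$ affect the law of $G$. The term (3.6) then removes the dependence on $EB$ that does not pass through $\theta$.

## 4. Proofs

Throughout, $n$ is large. We write $x\lesssim y$ or $x=\tilde O(y)$ if $|x|\le C\ell^Cy$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\preceq$ denote the operator norm, the Frobenius norm and the semidefinite order.

### 4.1. Preliminaries

We use the matrix Freedman inequality [Tropp (2011)]. If $D_i$ are symmetric $p\times p$ martingale differences with $\|D_i\|\le b$ and $\|\sum_iE_{i-1}D_i^2\|\le v$ almost surely, then

$$
P\Bigl(\Bigl\|\sum_iD_i\Bigr\|\ge t\Bigr)\le2p\exp\{-t^2/(2v+2bt/3)\}. \tag{4.1}
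$$

Next, let $\phi$ be a Gaussian density with covariance $\Sigma\succeq tI$. Let $\phi_{u,H}$ be obtained from it by adding $u$ to the mean and subtracting $H$ from the covariance. Put

$$
\mathcal L(u,H)=-u^\top\nabla\phi-\tfrac12\operatorname{tr}(H\nabla^2\phi).
$$

For symmetric $H$ with $\|H\|\le t/2$,

$$
\|\mathcal L(0,H)\|_1\le\frac{C\|H\|_F}{t},\qquad
\|\phi_{u,H}-\phi-\mathcal L(u,H)\|_1\le C\Bigl(\frac{|u|^2}{t}+\frac{\|H\|_F^2}{t^2}\Bigr). \tag{4.2}
$$

Indeed, orthogonality of the Hermite polynomials gives $\|\langle T,\nabla^j\phi\rangle\|_1\le\sqrt{j!}\,t^{-j/2}\|T\|_F$ for every tensor $T$ of order $j$. This proves the first bound. For the second, apply Taylor's formula to $z\mapsto\phi_{zu,zH}$, whose second derivative is $\{u^\top\nabla+\frac12\operatorname{tr}(H\nabla^2)\}^2\phi_{zu,zH}$.

**Lemma 4.1.** *For large $\lambda$, the pair $(U,V)$ of type $(\mu,\varsigma)$ is well defined. It satisfies $EU=\mu$, $\max(|U|,|V|)\le\lambda^2$ and*

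$$
EU^2\le\mu^2+C\lambda^{-1/2},\qquad |EV-\mu^2-\varsigma|\le C\lambda^{-1/2}.
$$

*Moreover, with $\varphi=\varphi_{2\lambda^2}$,*

$$
\bigl\|E\varphi_{2\lambda^2-V}(\cdot-U)-(\varphi-\mu\varphi'-\tfrac\varsigma2\varphi'')\bigr\|_1\le\exp(-c\lambda^{1/5}). \tag{4.3}
$$

*Proof.* Put $u=\lambda z$. The ratio $\varphi_{\lambda^2-v_0}(u-u_0)/\varphi_{\lambda^2}(u)$ is the value at $t=1/\lambda$ of

$$
t\mapsto\varphi_{1-v_0t^2}(z-u_0t)/\varphi_1(z).
$$

This function has Taylor polynomial $1+u_0zt+(u_0^2-v_0)(z^2-1)t^2/2$. For $|z|\le\lambda^{1/10}$ and $0\le t\le1/\lambda$, its third derivative is bounded by $C(1+|z|)^3$.

Since $(1-\rho)u_0=\mu$ and $(1-\rho)(u_0^2-v_0)=-\varsigma$, the first and second order terms in (3.5) cancel. Thus, on $|u|\le\lambda^{11/10}$,

$$
h/\varphi_{\lambda^2}=1+O(\rho^{-1}\lambda^{-3+3/10})=1+O(\lambda^{-1/5}).
$$

The integral of $(1+u^2)|h(u)|$ outside this interval is at most $\exp(-c\lambda^{1/5})$.

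Now $\int h=1$ and $(1-\rho)u_0+\rho\int uh(u)\,du=\mu$. Convolving (3.5) with $\varphi_{\lambda^2}$ gives

$$
(1-\rho)\varphi_{2\lambda^2-v_0}(\cdot-u_0)+\rho\,h*\varphi_{\lambda^2}=\varphi-\mu\varphi'-\tfrac\varsigma2\varphi''.
$$

Truncation, normalization and the final shift change the left side by an exponentially small amount, which proves (4.3). The moment bounds follow from $\rho\lambda^2=\lambda^{-1/2}$. ∎

**Lemma 4.2.** *Under (A1)–(A3), $\|\hat m-m\|_\infty\lesssim\delta$ with probability at least $1-C/n$.*

*Proof.* The net has log-cardinality at most $C\delta^{-1/\beta}=Cn\delta^2$ [van der Vaart and Wellner (1996), Theorem 2.7.1]. Let $F(\cdot|x)$ be the conditional distribution function of the error. For $g$ in the net and $D=g(X)-m(X)$, the variable $\tau_\alpha(\varepsilon-D)-\tau_\alpha(\varepsilon)$ is bounded by $|D|\le C$. Its conditional mean is $\int_0^D\{F(t|X)-\alpha\}\,dt$, which lies between $cD^2$ and $CD^2$ by (A3).

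By Bernstein's inequality and a union bound, with probability at least $1-1/n$ its sample mean lies between $c\|g-m\|_2^2-\tilde O(\delta^2)$ and $C\|g-m\|_2^2+\tilde O(\delta^2)$ for all $g$ in the net. Comparison with the net point closest to $m$ yields $\|\tilde m-m\|_2\lesssim\delta$. By orthogonality, the same bound holds for the intercept and each component.

Fix a dyadic interval of length $2^{-l_0}$ and a point $u$ in it. Given that $X_j$ lies in the interval, the partial residual of Step 1 equals $m_j(u)+\varepsilon+D'(X)$, where $E|D'(X)|\lesssim\delta$ by (A1) and (A2). For small $t>0$, (A3) gives

$$
F(t-D'|x)-\alpha\ge ct-C|D'|,
$$

and there is a corresponding upper bound at $-t$. Except on an event of exponentially small probability, the interval contains at least $c/(\ell\delta^2)$ observations. Hoeffding's inequality now shows that the sample quantile is within $\tilde O(\delta)$ of $m_j(u)$, with probability at least $1-n^{-3}$. A union bound completes the proof. ∎

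### 4.2. The law of the recursion

**Proposition 4.3.** *Let Step 3 be applied to $n$ i.i.d. copies of $(a,B)$, where $a\in\mathbb R^p$, $p\le rn$, and $B$ is a sum of $L\le C\ell$ terms $\pm y_ly_l^\top$. Assume the following.*

- **(B1)** *The matrix $A=EB$ satisfies $(1-r)I\preceq A\preceq CI$, and $\theta=A^{-1}Ea$ satisfies $|\theta|\le1$.*
- **(B2)** *We have $|a-B\theta|^2\le rn$ and $E(a-B\theta)(a-B\theta)^\top\preceq(1+r)I$.*
- **(B3)** *We have $|y_l|^2\le rn$ and $Ey_ly_l^\top\preceq CI$. Each $y_l$ is a multiple of an element of a fixed set $\mathcal U$ of at most $n^C$ unit vectors.*

*Then the law of $G$ is within total variation distance $\tilde O(r)$ of $N(\theta,RI)$.*

*Proof.* We first record some facts about the step sizes. Put

$$
M_k=I-\gamma_kA,\qquad J_{i,k}=M_k\cdots M_{i+1},\qquad \pi_{i,k}=\prod_{j=i+1}^k\{1-(1-r)\gamma_j\}.
$$

The matrices $J_{i,k}$ are symmetric, and $\|J_{i,k}\|\le\pi_{i,k}$. Also $\gamma_k\lesssim1/n$, $s_{k-1}\le2s_k$ and

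$$
s_k^2=\pi_{0,k}^2+\sum_{i=1}^k\pi_{i,k}^2\gamma_i^2,\qquad \pi_{i,k}s_i\le s_k,\qquad s_k^2\ge\frac1{n+1},\qquad s_n^2\le\frac{1+2/\ell}{n}. \tag{4.4}
$$

The first two relations follow from the definition of $s_k$. The third holds because Cauchy–Schwarz gives $s_k^{-2}\le s_{k-1}^{-2}+1$. For the last, a geometric sum gives $s_{n_0}^2\le\ell^2/n_0$. For $i\ge n_0$,

$$
\pi_{i,n}\le\{(i+1)/(n+1)\}^{1-r}\le\{1+o(1/\ell)\}\,i/n.
$$

Hence $s_n^2\le\{1+o(1/\ell)\}(n_0\ell^2/n^2+1/n)$, as required.

*Stability.* Add an orthonormal basis to $\mathcal U$ and put $x_k=g_k-\theta$. Call time $k$ *good* if

$$
\|S_k\|\le(1+1/\ell)s_k^2,\qquad \max_{u\in\mathcal U}|u^\top x_k|\le\ell s_k.
$$

Time $0$ is good. Let $T$ be the first time that is not good. We show that $P(T\le n)\le1/n$.

Suppose that $T\ge k$. Use the abbreviations of Step 3, put $x=x_{k-1}$, and let $E_{k-1}$ be the expectation given the past. By (B3), $(y_l^\top x)^2\lesssim rns^2$. Therefore

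$$
|Bx|\lesssim rns,\qquad \|E_{k-1}(Bx)(Bx)^\top\|\lesssim rns^2.
$$

We have $v=\gamma\{(a-B\theta)-Bx\}$. Apply (B2), the bound $1/n\le2s^2$ and the inequality $(b+b')^2\le(1+1/\lambda)b^2+(1+\lambda)b'^2$. This gives

$$
|v|^2\lesssim rs^2,\qquad \|E_{k-1}vv^\top\|\le\gamma^2+\tilde O(\lambda^{-1}s^2/n).
$$

Since $\|S\|\le2s^2$, (B3) also gives

$$
|z_j|^2\lesssim rs^2,\qquad \Bigl\|E_{k-1}\sum_jz_jz_j^\top\Bigr\|\lesssim s^2/n.
$$

Thus $|w|^2\lesssim\lambda^{-9}s^2$ and $\|E_{k-1}ww^\top\|\lesssim s^2/n$.

By Lemma 4.1, $E_{k-1}x_k=M_kx$. By the same lemma, (3.6) and the identity $S-\gamma(AS+SA)=M_kSM_k-\gamma^2ASA$,

$$
\max\bigl\{\|E_{k-1}S_k-M_kSM_k\|,\ \|E_{k-1}U^2ww^\top\|\bigr\}\le\gamma^2+\tilde O(\lambda^{-1/2}s^2/n). \tag{4.5}
$$

Since $|U|,|V|\le\lambda^2$, we also have

$$
|x_k-x|^2\lesssim\lambda^{-5}s^2,\qquad \|S_k-S\|\lesssim\lambda^{-7}s^2,\qquad \|E_{k-1}(S_k-S)^2\|\lesssim\lambda^{-5}s^4/n. \tag{4.6}
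$$

Fix $k$. On the event $T\ge k$,

$$
S_k=\sum_{i\le k}J_{i,k}(E_{i-1}S_i-M_iS_{i-1}M_i)J_{i,k}+\sum_{i\le k}I(T\ge i)J_{i,k}(S_i-E_{i-1}S_i)J_{i,k}.
$$

By (4.4) and (4.5), the first sum has norm at most $\{1+\tilde O(\lambda^{-1/2})\}s_k^2$. The second is a martingale with increments $\tilde O(\lambda^{-7}s_k^2)$ and predictable variation $\tilde O(\lambda^{-5}s_k^4)$. By (4.1), its norm exceeds $s_k^2/\lambda$ with probability at most $e^{-\lambda}$.

Similarly, on $T\ge k$,

$$
u^\top x_k=-u^\top J_{0,k}\theta+\sum_{i\le k}I(T\ge i)\,u^\top J_{i,k}(x_i-M_ix_{i-1}).
$$

The first term is at most $s_k$ in absolute value. The martingale has increments $\tilde O(\lambda^{-5/2}s_k)$ and predictable variation at most $2s_k^2$. Its absolute value exceeds $(\ell-1)s_k$ with probability at most $2e^{-c\ell^2}$. A union bound over $u\in\mathcal U$ and $k\le n$ gives $P(T\le n)\le1/n$.

*Comparison of densities.* Write $J_k=J_{k,n}$. For $k\le\min(T,n)$, let $\Gamma_k$ be the density of

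$$
N(\theta+J_kx_k,\ RI-J_kS_kJ_k).
$$

On $T\ge k$, (4.4) and (4.6) show that $J_kS_{k-1}J_k$ and $J_kS_kJ_k$ have norm at most $(1+4/\ell)/n$. So all covariance matrices below are at least $I/(\ell n)$.

Fix $k\ge1$, assume $T\ge k$, and let $\phi$ be the density of $N(\theta+J_kx,\,RI-J_kSJ_k)$. The vector $w'=J_kw$ satisfies $2\lambda^2|w'|^2\lesssim\lambda^{-7}/n$. Hence $\phi$ is the convolution of a Gaussian density with the law of $\zeta w'$, where $\zeta\sim N(0,2\lambda^2)$. Replacing the law of $\zeta$ by $N(U,2\lambda^2-V)$ turns $\phi$ into $\Gamma_k$.

By (4.3), the average of $\Gamma_k$ over $(U,V)$ is therefore $\phi+\mathcal L(\mu w',\varsigma w'w'^\top)$, up to $\exp(-c\lambda^{1/5})$ in $L_1$. The map $\mathcal L$ is linear. Averaging over the choice of $w$, using (3.6), and then over the observation, we get

$$
\|E_{k-1}\Gamma_k-\phi-\mathcal L(u,H)\|_1\le\exp(-c\lambda^{1/5}),
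$$

where $u=-\gamma J_kAx$ and $H=-\gamma J_k(AS+SA)J_k$.

On the other hand, $J_{k-1}=J_kM_k$ implies that $\Gamma_{k-1}=\phi_{u,H+H'}$ with $H'=\gamma^2J_kASAJ_k$. Since $|x|^2\le p\ell^2s^2$ and $\|J_k\|s\le2s_n$,

$$
|u|^2\lesssim p/n^3,\qquad \|H\|\lesssim n^{-2},\qquad \|H'\|\lesssim n^{-3}.
$$

Apply (4.2) with $t=1/(\ell n)$ and $\|\cdot\|_F\le\sqrt p\,\|\cdot\|$. We obtain

$$
\|E_{k-1}\Gamma_k-\Gamma_{k-1}\|_1\lesssim p/n^2.
$$

Summation gives $\|E\Gamma_{\min(T,n)}-\Gamma_0\|_1\lesssim p/n\le r$.

On $T>n$, $\Gamma_n$ is the conditional density of $G$. Finally, $\Gamma_0$ is the density of $N(\theta-J_0\theta,RI)$, and $\|J_0\|\le e^{-\ell^2/2}$. This proves the proposition. ∎

### 4.3. Proof of Theorem 2.1

For $g\in\mathcal H_l$, orthogonality of the centered components gives $\|g\|_\infty\le C2^{l/2}\|g\|_2$. Thus (3.1) and (4.1) imply that, with probability at least $1-1/n$,

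$$
\langle g,g\rangle=\{1+\tilde O(n^{-\kappa})\}\,E\{g(X)^2/\sigma^2(X)\}\qquad\text{for all }g\in\mathcal H. \tag{4.7}
$$

We condition on the $\tilde X^i$ and on $\hat m$, and assume (4.7) and the bound of Lemma 4.2. The norm $|g|=\langle g,g\rangle^{1/2}$ is then equivalent to $\|g\|_2$ on $\mathcal H$, and $|K_l(x)|^2\le C2^l$. We verify (B1)–(B3) and locate $\theta$.

*The matrix $A$.* Put $\Delta=m-\hat m$ and $\bar t_l(x)=E(t_l|X=x)$. Since $\|\Delta\|_\infty\lesssim\delta\le b_l\le n^{-\kappa}$, (A3) gives

$$
|\bar t_l(x)-f(0|x)|\lesssim b_l.
$$

With the convention $\Pi_{l_0-1}=0$, let $D_l=\Pi_l-\Pi_{l-1}$. Summation by parts in (3.4) shows that, for $g,h\in\mathcal H$,

$$
\langle h,Ag\rangle=E\{\omega f(0|X)hg\}+\sum_{l=l_0}^{l_1}E\bigl[\omega\{\bar t_l-f(0|X)\}\{\Pi_lh\cdot D_lg+D_lh\cdot\Pi_{l-1}g\}\bigr]. \tag{4.8}
$$

Here all functions are evaluated at $X$. We have $\omega f(0|\cdot)\ge\omega f_0=\sigma^{-2}$. Hence (4.7) and (4.8) yield $\{1-\tilde O(n^{-\kappa})\}I\preceq A\preceq CI$.

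*The solution $\theta$.* Let $\theta^\circ=\Pi_{l_1}m-\hat m$. Then

$$
\|\Delta-\theta^\circ\|_\infty\le Cn^{-1/2-\kappa},\qquad \|\Pi_l\theta^\circ\|_\infty\lesssim\delta,\qquad \|D_l\theta^\circ\|_\infty\lesssim2^{-l\beta}.
$$

By (A3), $E\{\alpha-I(e\le0)|X\}=f(0|X)\Delta(X)+\tilde O(\delta^2)$. So, for $|h|=1$,

$$
\langle h,Ea\rangle=E\{\omega f(0|X)h\theta^\circ\}+\tilde O(n^{-1/2-\kappa}).
$$

We now bound the sum in (4.8) at $g=\theta^\circ$. The terms containing $\Pi_lh\cdot D_l\theta^\circ$ are $\tilde O(b_l2^{-l\beta})$. Since $\beta\le1$, (3.1) gives

$$
b_l2^{-l\beta}\le C\delta^2+2^{l_1(1-\beta)}n^{\kappa-1}\le Cn^{-1/2-\kappa}.
$$

The terms containing $D_lh\cdot\Pi_{l-1}\theta^\circ$ occur only for $l>l_0$, and they are $\tilde O(\delta b_l)$. Under (A4)(i), this is $\tilde O(n^{-1/2-\kappa})$ by (3.2).

Under (A4)(ii) we use cancellation. Let $t_l^*(x)=(2b_l)^{-1}\int_{-b_l}^{b_l}f(e|x)\,de$. The windows defining $\bar t_l$ and $t_l^*$ have the same length and differ on a set of measure at most $2|\Delta(x)|$. On that set $|f(e|x)-f(0|x)|\lesssim b_l$. Hence $|\bar t_l-t_l^*|\lesssim\delta$.

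The function $\omega f_X\{t_l^*-f(0|\cdot)\}$ is Hölder continuous with exponent $1/3$ and a bounded constant. On each dyadic cube of side $2^{-l+1}$, the function $\Pi_{l-1}\theta^\circ$ is constant and $D_lh$ has integral zero. The term under consideration is therefore also $\tilde O(\delta^2+\delta2^{-l/3})$. Taking the better of the two bounds, we find that it is

$$
\lesssim\delta^2+\delta\min(2^ln^{\kappa-1},2^{-l/3})\le\delta^2+\delta n^{(\kappa-1)/4}\lesssim n^{-1/2-\kappa}.
$$

Here we used $\min(x,y)\le x^{1/4}y^{3/4}$ and (3.1).

In both cases $|Ea-A\theta^\circ|\lesssim n^{-1/2-\kappa}$. Consequently

$$
|\theta-\theta^\circ|\lesssim n^{-1/2-\kappa}. \tag{4.9}
$$

In particular $|\theta|\le1$, and (B1) holds.

*The remaining conditions.* The dimension of $\mathcal H$ is at most $d2^{l_1}\le dn^{1-2\kappa}$. We have $|y_l|^2\le C2^l/b_l\le Cn^{1-\kappa}$. Also $E(|t_l-t_{l+1}|\mid X)\le C$, so that $E\langle y_l,h\rangle^2\le C\|\Pi_lh\|_2^2\le C|h|^2$. Each $K_l$ takes at most $n^d$ values. This proves (B3).

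By (4.9), $\|\Pi_l\theta\|_\infty^2\lesssim\delta^2+2^l/n$. Thus

$$
\langle y_l,\theta\rangle^2\lesssim(\delta^2+2^l/n)/b_l\lesssim n^{-\kappa}.
$$

It follows that $|B\theta|^2\lesssim n^{1-2\kappa}$ and $\|E(B\theta)(B\theta)^\top\|\lesssim n^{-\kappa}$.

Furthermore $|a|^2\le Cn^{1-2\kappa}$, and

$$
E[\{\alpha-I(e\le0)\}^2|X]=\alpha(1-\alpha)+\tilde O(\delta).
$$

Since $\omega^2\alpha(1-\alpha)=\sigma^{-2}$, (4.7) gives $\|Eaa^\top\|\le1+\tilde O(n^{-\kappa})$. The second moment matrix of $a-B\theta$ therefore has norm at most $1+\tilde O(n^{-\kappa/2})\le1+r$. This proves (B2).

*Conclusion.* By Proposition 4.3, we may replace the law of $G$ by $N(\theta,RI)$ at a cost $\tilde O(r)$ in total variation. The vector $Z$ is then Gaussian with mean $\hat m+\theta$ and covariance $RI$ with respect to (3.3). That is, its coordinates are independent with variances $NR\sigma^2(\tilde X^i)$. By (4.9), replacing its mean by $m$ costs at most

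$$
R^{-1/2}|\hat m+\theta-m|\lesssim n^{-\kappa}.
$$

Averaging over $\hat m$ and the $\tilde X^i$ proves the theorem. ∎

### 4.4. Proof of Corollary 2.2

Compute a pilot estimator as in Step 1, and take $n_1$ further observations. Divide $[0,1]^d$ into cubes of side $h\asymp n^{-1/(d+4)}$. On each cube, let $\tilde f$ be the fraction of its residuals that lie in $[-h,h]$, divided by $2h$.

The bias of $\tilde f$ is $O(h^{1/3})$. By Bernstein's inequality, its stochastic error is $\tilde O((nh^{d+1})^{-1/2})$. Thus $\|\tilde f-f(0|\cdot)\|_\infty\le h^{1/4}$ with probability at least $1-C/n$. Put

$$
\hat f(x)=\max\Bigl[C_0^{-1},\ \inf_{x'}\bigl\{\tilde f(x')-h^{1/4}+C_1|x-x'|^{1/3}\bigr\}\Bigr].
$$

This function is Hölder continuous with exponent $1/3$ and constant $C_1$. On the event above, $f(0|x)-2h^{1/4}\le\hat f(x)\le f(0|x)$. Apply Theorem 2.1 to the unused observations, with $f_0=\hat f$ and with $\max(C_0,C_1)$ in place of $C_0$. ∎

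### 4.5. Proof of Theorem 2.3

*The error law.* The asymmetric Laplace density $\exp[-\tau_\alpha(u)/\{\alpha(1-\alpha)\}]$ has $\alpha$-quantile zero, value one at zero, and Fisher information $1/\{\alpha(1-\alpha)\}$. Convolve it with a fixed smooth density rescaled to $[-1/\ell,1/\ell]$. This does not increase the Fisher information. After a shift by $O(1/\ell)$ and a change of scale by $1+O(1/\ell)$, we obtain a density $q$ with $\alpha$-quantile zero and

$$
q(0)=1,\qquad |q'|\le Cq,\qquad |q''|\le C\ell q,\qquad I_q:=\int\frac{q'^2}{q}\le\frac{1+C/\ell}{\alpha(1-\alpha)}.
$$

These constants depend only on $\alpha$. Put $f(e|x)=f_0(x)q(f_0(x)e)$. It satisfies (A3) for large $C_1$, and it inherits the Hölder continuity of $f_0$. With the bounded score $\chi=-q'/q$, we have for $|\mu|\le1$

$$
q(u-\mu)=q(u)\{1+\mu\chi(u)+O(\ell\mu^2)\}. \tag{4.10}
$$

*One observation.* Let $U$ have density $q$. By Skorokhod's embedding [Durrett (2019), Section 8.1], there is a random interval in $[-C,C]$, independent of a Brownian motion $W$, whose exit time $T$ satisfies $W(T)\sim\chi(U)$ and $ET=I_q$. Given $W(T)$, draw $U'$ from the conditional law of $U$ given $\chi(U)=W(T)$.

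Apply the same rule when $W$ has drift $\mu$, $|\mu|\le1$. By Girsanov's formula, $U'$ has density

$$
q(u)e^{\mu\chi(u)}E_0\{e^{-\mu^2T/2}\mid W(T)=\chi(u)\}=q(u)\{1+\mu\chi(u)+O(\mu^2)\}. \tag{4.11}
$$

We used that $E_0\{T|W(T)\}\le C$. Indeed, the mean exit time from $[-a,b]$, given exit at $b$, is $(b^2+2ab)/3$. Girsanov's formula also gives $E_\mu T\le e^{C|\mu|}I_q$ and $P_\mu(T>\ell^2)\le Ce^{-c\ell^2}$.

*Simulating the Brownian motions.* Apply Step 1 at level $1/2$ to the first $2n_1$ Gaussian observations. Lemma 4.2 gives $\|\hat m-m\|_\infty\lesssim\delta$. Condition on $\hat m$ and on the design, which we now denote by $X^1,\ldots,X^n$. We may assume (4.7) both for all design points and for the last $n-2n_1$. In these last observations, replace $m$ by $\Pi_{l_1}m=\hat m+\theta^\circ$. This costs $O(n^{-\kappa})$ in total variation.

Fix coordinates on $\mathcal H$, and define $u_i$ by $u_i^\top g=f_0(X^i)g(X^i)$. The last observations provide a weighted least squares statistic with law $N(\Omega\theta^\circ,\Omega)$, where

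$$
\Omega=\{(1-\eta_n')\alpha(1-\alpha)\}^{-1}\sum_{i>2n_1}u_iu_i^\top.
$$

Consider an auxiliary experiment with parameter $\theta\in\mathcal H$. Independent Brownian motions $W_1,\ldots,W_n$ with drifts $u_i^\top\theta$ are observed in turn, each up to its embedding time $T_i$. All observation stops early if the elapsed times $T_i'$ would violate

$$
\Omega':=\sum_iT_i'u_iu_i^\top\preceq\Omega.
$$

One then observes a vector $W_0$ with conditional law $N((\Omega-\Omega')\theta,\Omega-\Omega')$. The likelihood ratio with respect to $\theta=0$ is

$$
\exp(\theta^\top\Xi-\theta^\top\Omega\theta/2),\qquad \Xi=W_0+\sum_iu_iW_i(T_i').
$$

Hence $\Xi$ is sufficient. The ratio has mean one for every $\theta$, so $\Xi\sim N(\Omega\theta,\Omega)$ under $\theta$. Sampling from the conditional law given $\Xi$, we can therefore simulate the whole auxiliary experiment at $\theta^\circ$ from the least squares statistic.

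At $\theta^\circ$ the drifts are $\tilde O(\delta)$. By (4.7), $u_i^\top(\sum_ju_ju_j^\top)^{-1}u_i\le Cn^{-2\kappa}$. Truncate the $T_i$ at $\ell^2$ and apply (4.1). With probability at least $1-1/n$,

$$
\sum_{i\le n}T_iu_iu_i^\top\preceq(1+1/\ell)I_q\sum_{i\le n}u_iu_i^\top\preceq\Omega.
$$

The last inequality follows from (4.7) if $\eta_n'=C'/\ell$ with $C'$ large enough. So early stopping has probability at most $1/n$.

Return $Y^i=\hat m(X^i)+U_i'/f_0(X^i)$. In the target model, $f_0(X^i)\{Y^i-\hat m(X^i)\}$ has density $q(\cdot-\mu_i)$ with $\mu_i=f_0(X^i)(m-\hat m)(X^i)$. We have $|\mu_i-u_i^\top\theta^\circ|\le Cn^{-1/2-\kappa}$. By (4.10), (4.11) and (3.1), the squared Hellinger distances sum to

$$
\tilde O(n\delta^4+n^{-2\kappa})=\tilde O(n^{-2\kappa}).
$$

This proves the theorem. ∎

### 4.6. Proof of Theorem 2.5

The classes $\mathcal M_\beta$ are nested, so we may assume $1/3\le\beta<1/2$. Choose $a$ with $1/(2\beta+1)<a<1/(4\beta)$. Put $M=\lceil n^a\rceil$ and $w=c_0M^{-\beta}$. Then $nw^2/M$ and $n^{-1/2}/w^2$ both tend to zero at polynomial rates.

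Let $k\ge2$ be a fixed large integer. Let $\psi$ be the trapezoid that vanishes outside $(0,1)$ and equals one on $[1/8,7/8]$. For $\xi_1,\ldots,\xi_M\in\{0,\ldots,k\}$, put

$$
\vartheta(x)=w\sum_{b=1}^M\xi_b\,\psi(Mx_1-b+1).
$$

Fix a bounded function $g$ on $[-\alpha,1-\alpha]$ that vanishes near zero and satisfies $\int_{v<0}g=-1$ and $\int_{v>0}g=1$. Given $X=x$, let $V$ have density $1+\vartheta(x)g(v)$ on this interval. Put

$$
Y=Q(V),\qquad Q(v)=v/2+w^2\{1-\cos(\pi v/w)\}.
$$

Near zero, $P(V\le v|X=x)=\alpha+v-\vartheta(x)$. Also $1/4\le Q'\le1$ and $|Q''|\le\pi^2$. Thus the conditional $\alpha$-quantile of $Y$ is $m=Q\circ\vartheta$, which lies in $\mathcal M_\beta$ if $c_0$ is small in terms of $k$.

On a fixed neighborhood of zero, the conditional density of $Y$ is $1/Q'(Q^{-1}(y))$. It takes values in $[1,4]$, has a bounded Lipschitz constant and does not depend on $x$. Hence (A3) and (A4)(ii) hold.

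Consider two priors. Under the first, the $\xi_b$ are i.i.d. $\mathrm{Binomial}(k,1/2)$ conditioned to be even. Under the second, they are conditioned to be odd. Since $\sum_j(-1)^j\binom kj j^s=0$ for $0\le s<k$, the two laws have the same moments up to order $k-1$. We have

$$
m_0=\frac1M\sum_b\Bigl[\frac{w\xi_b}2\int_0^1\psi+w^2\int_0^1\{1-\cos(\pi\xi_b\psi)\}\Bigr].
$$

The last integral is at most $1/2$ for even $\xi_b$ and at least $3/2$ for odd $\xi_b$. So the prior means of $m_0$ differ by at least $w^2$. The prior standard deviations are $O(wM^{-1/2})=o(w^2)$, because $\beta<1/2$.

It remains to show that the two mixtures are indistinguishable. Condition on the design. With probability tending to one, each of the $M$ intervals for $X_1$ contains $n_b\le2n/M$ observations. Different intervals are independent under both mixtures. Within one interval, the joint density of the $V^i$ is

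$$
E\prod_i\{1+w\xi_b\psi_ig(v_i)\},\qquad 0\le\psi_i\le1.
$$

Expand the product. The terms are orthogonal under the uniform law, and those of degree below $k$ agree under the two priors. The squared $L_2$ distance between the two densities is therefore at most

$$
\sum_{j\ge k}\binom{n_b}{j}(kw\|g\|_\infty)^{2j}\le C(nw^2/M)^k.
$$

The total variation distance between the full mixtures is at most $CM(nw^2/M)^{k/2}+o(1)$. This tends to zero if $k$ is large enough.

Any estimator of $m_0$ defines a test between the mixtures, by choosing the nearer prior mean. The two error probabilities sum to at least $1-o(1)$. Under one of the priors, the estimation error thus exceeds $w^2/3$ with probability at least $1/2-o(1)$. Since $w^2/3\ge n^{-1/2+c}$ for some $c>0$, the theorem follows. ∎
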